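# Multioptimum of a Convex Functional of Infinitely Many Blocks of Variables

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X$ be a complex Banach space with a Schauder basis $(e_j)$, and let $\mathcal B=(B_i)_{i\ge1}$ be a partition of the index set into finite sets, called *blocks*. Let $X_i$ be the span of $\{e_j: j\in B_i\}$ and $P_i$ the coordinate projection onto $X_i$. Convex sets $K_i\subset X_i$ have the product

$$K=\{x\in X: P_ix\in K_i,\ i=1,2,\dots\}.$$

For a continuous convex functional $F:X\to\mathbb R$ and a point $\bar x\in K$, put

$$F_i(z)=F(\bar x-P_i\bar x+z),\qquad z\in X_i.$$

In the terminology of Pai [14], $\bar x$ is a *multioptimum* if $P_i\bar x$ minimizes $F_i$ on $K_i$ for every $i$. It is an *optimum* if it minimizes $F$ on $K$.

For a product of finitely many spaces, Pai [14, Theorem 2.2] proved that a multioptimum is an optimum whenever the subdifferential of $F$ there is the product of the partial subdifferentials. This includes the case where $F$ is Gâteaux-differentiable, and the dimensions of the factors play no part. We show that the theorem does not extend to infinitely many factors, even when $F$ is the distance from a point of a Hilbert space. Moreover, the failure can begin at any prescribed dimension $k+1\ge2$ of the factors. Two questions organize the results.

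QUESTION 1. Call $\mathcal B$ *admissible* if, for all $K_i$ and $F$ as above, every multioptimum at which $F$ is Gâteaux-differentiable is an optimum. Which partitions are admissible?

QUESTION 2. Define the *index* of the basis as the supremum of the integers $k$ such that every partition into blocks of at most $k$ elements is admissible. The index is always at least 1. Which values can it take, and what is it for the classical bases?

Section 2 reduces Question 1 to a bilinear condition and draws two elementary consequences. All partitions are admissible precisely when the basis is unconditional, and almost greedy bases have infinite index. Section 3 shows that a seminormalized basis of a Hilbert space has index 1 as soon as one vector has coefficients decaying no faster than $m^{-1/2}(\log m)^\gamma$, with $\gamma>1/2$. Section 4 contains the main example: *for every $k\ge1$ there is a basis of a Hilbert space whose index is exactly $k$.*

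Section 5 treats the trigonometric system. Its index in $L^p$ is 1 for $1<p<\infty$, $p\ne2$. In $L^2(w)$, for even weights that are nondecreasing on $(0,\pi]$ and satisfy the growth condition (W) of Section 4, the index is infinite if

$$\int_0^\pi\sqrt{w(\theta)}\,\frac{d\theta}{\theta}=\infty,$$

and is 1 otherwise. It follows that the restriction $\gamma>1/2$ is best possible.

Earlier work on infinitely many variables gives positive results. Bachir and Fabre [4], and the same authors with Tapia-García [5], obtain differentiability and optimality of convex functions from derivatives along the individual vectors of a basis. The case of one-element blocks belongs to that theory. Sanjari and Yüksel [15] give sufficient conditions under which person-by-person optimality implies optimality for countable teams.

The closest negative results concern biorthogonal systems that are not hereditarily complete, or *strong*; see Markus [13] and Dovbysh, Nikolskii and Sudakov [7]. Kadets and Vershynin [10] showed that strongness need not pass to block sequences, and Vershynin [17] studied its behavior under block perturbations. A Schauder basis is always strong, so in our examples the failure comes entirely from the grouping. We know of no earlier result that separates one block size from the next, or of an earlier form of the criteria in Sections 3 and 5.

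From now on, a *basis* is a Schauder basis with $0<\inf\|e_j\|\le\sup\|e_j\|<\infty$. Its coordinate functionals $e_j^*$ are then uniformly bounded. For $x\in X$, $y\in X^*$ and a finite set $D$ of indices we write

$$x_j=\langle x,e_j^*\rangle,\qquad y_j=\langle e_j,y\rangle,\qquad t_j=\operatorname{Re}(x_jy_j),\qquad t(D)=\sum_{j\in D}t_j.$$

Thus $\operatorname{Re}\langle x,y\rangle=\sum_jt_j$, the series being summed in the order of the basis. If $z_j\to0$, then $z_1^*\ge z_2^*\ge\cdots$ is the nonincreasing rearrangement of $(|z_j|)$. Subdifferentials are taken with respect to $\operatorname{Re}\langle\,,\rangle$. The letter $C$ denotes constants that may depend on the data fixed in a proof, but not on its running parameters.

## 2. Characterization of Admissible Partitions in Question 1

In the present setting Pai's product condition reads

$$\{(y|_{X_i})_{i\ge1}: y\in\partial F(\bar x)\}=\prod_{i\ge1}\partial F_i(P_i\bar x).\tag{2.1}$$

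Call $(x,y)\in X\times X^*$ a *witness* against $\mathcal B$ if

$$t(B_i)\ge0\quad\text{for all }i,\qquad\text{but}\qquad \operatorname{Re}\langle x,y\rangle<0.\tag{2.2}$$

THEOREM 2.1. *The following are equivalent:*

(i) *$\mathcal B$ is admissible;*

(ii) *there is no witness against $\mathcal B$;*

(iii) *for all convex $K_i\subset X_i$ and all continuous convex $F$, every multioptimum satisfying* (2.1) *is an optimum.*

*Proof.* Suppose that $(x,y)$ is a witness. Take $F=\operatorname{Re}\langle\cdot,y\rangle$ and let $K_i$ be the segment $[0,P_ix]$. Then $0$ is a multioptimum, while $x\in K$ and $F(x)<F(0)$. Hence (i) implies (ii).

Assume (ii), and let $\bar x$ be a multioptimum satisfying (2.1). The optimality criterion for a single convex set [8, p. 30] gives $y^{(i)}\in\partial F_i(P_i\bar x)$ with

$$\operatorname{Re}\langle z-P_i\bar x,y^{(i)}\rangle\ge0\qquad(z\in K_i).$$

Choose $y\in\partial F(\bar x)$ with these restrictions. For $x\in K$ the pair $(x-\bar x,y)$ has nonnegative block sums. Therefore $F(x)-F(\bar x)\ge\operatorname{Re}\langle x-\bar x,y\rangle\ge0$, which proves (iii).

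Finally, (2.1) holds at every point of Gâteaux differentiability, so (iii) implies (i). ∎

*Remarks.* (1) Every partition into intervals of consecutive indices is admissible, because $\sum t_j=\operatorname{Re}\langle x,y\rangle$. In particular the index is at least 1.

(2) Condition (2.2) is symmetric in $x$ and $y$. If $X$ is reflexive, the bases $(e_j)$ and $(e_j^*)$ therefore have the same admissible partitions.

(3) If $X$ is smooth and reflexive, every failure occurs in a problem of best approximation. Given a witness with $\|y\|=1$, choose a unit vector $a$ with $\langle a,y\rangle=-1$. The functional $F(z)=\|z-a\|$ has derivative $y$ at $0$. Hence $0$ is a point nearest to $a$ in each segment $K_i=[0,P_ix]$. For small $\varepsilon>0$, however, the point $\varepsilon x\in K$ is nearer.

(4) The witnesses in Theorems 3.1 and 4.3 satisfy $\langle P_ix,y\rangle=0$ for all $i$. For them one may take $K_i$ to be the linear span of $P_ix$. They also show that $x$ lies outside the closed span of its own block components.

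THEOREM 2.2. *If the basis is unconditional, every partition is admissible. If it is conditional and $(d_i)$ is any unbounded sequence of positive integers, there is an inadmissible partition with $|B_i|=d_i$ for all $i$.*

*Proof.* In the unconditional case $x=\sum_iP_ix$, so there is no witness.

Suppose that the basis is conditional. Then $\sum|x_jy_j|=\infty$ for some $x,y$, since otherwise the uniform boundedness principle would bound all finite coordinate projections. Multiplying $y$ by $\sqrt{-1}$ if necessary, we have $\sum|t_j|=\infty$. By changing the first coordinates of $x$ and $y$ we may also arrange that $\sum t_j<0$. The positive terms of this convergent series have infinite sum.

Construct the blocks by alternating two steps. In the first, take the least unused label $i$ and fill $B_i$ with $d_i$ unused indices having $t_j>0$. In the second, take the least unused index and add unused indices with $t_j>0$ until the sum is nonnegative. Choose an unused label $i$ for which $d_i$ is at least the size of this set, and complete the set to $B_i$ with further positive terms. Every label and every index is eventually used, and (2.2) holds. ∎

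Let $G_mx$ be the sum of $m$ terms of the expansion of $x$ with largest coefficients in modulus, ties being resolved by the order of the basis. The basis is *quasi-greedy* if $G_mx\to x$ for every $x$. It is *almost greedy* if, in addition, $\|\sum_{j\in D}e_j\|$ is uniformly comparable to $\varphi(|D|)$, where

$$\varphi(m)=\sup_{|D|\le m}\Big\|\sum_{j\in D}e_j\Big\|.$$

An almost greedy basis satisfies

$$\Big\|\sum_{j\in D}c_je_j\Big\|\le C\varphi(|D|)\max_{j\in D}|c_j|,\qquad x_m^*\varphi(m)\le C\|x\|,\tag{2.3}$$

with $C$ depending only on the basis; see [6], and [1] for complex scalars. Every quasi-greedy basis of a Hilbert space is almost greedy, and some of these bases are conditional [18].

THEOREM 2.3. *An almost greedy basis has infinite index.*

*Proof.* Suppose that $|B_i|\le k$ and $t(B_i)\ge0$ for all $i$. Let $A_m$ be the union of the blocks that meet the index set of $G_{2m}x$. It has at most $2km$ further elements, and $|x_j|\le x_{2m}^*$ on each of them. Since $\varphi$ is subadditive, (2.3) gives

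$$\Big\|\sum_{j\in A_m}x_je_j-G_{2m}x\Big\|\le Cx_{2m}^*\varphi(m)\le C\|x-G_mx\|\longrightarrow0.$$

Hence $\operatorname{Re}\langle x,y\rangle=\lim t(A_m)\ge0$. ∎

## 3. Failure for the Case of Two-Dimensional Blocks

The next theorem uses the classical fact that the numbers $\pm1/n$, which cancel in pairs, can be rearranged to have sum $-\log2$. A random choice makes this rearranged series the expansion of some $\langle x,y\rangle$.

A Banach space has *type 2* if

$$\mathbb E\Big\|\sum Z_r\Big\|^2\le C\sum\mathbb E\|Z_r\|^2$$

for all finite families of independent random vectors of mean zero. Hilbert spaces and the spaces $L^q$, $2\le q<\infty$, have type 2 [12, Chapter 9].

THEOREM 3.1. *Let $X^*$ have type 2. Suppose that for some $x\in X$ and distinct indices $j_1,j_2,\dots$ the coefficients $x_{j_m}$ are nonzero and*

$$\sum_{m\ge1}\frac1{m^2|x_{j_m}|^2}<\infty.\tag{3.1}$$

*Then some partition into pairs is inadmissible. In particular, the index is* 1.

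*Proof.* Passing to $(j_{2m})$ preserves (3.1), so we may assume that infinitely many indices lie outside the sequence. Let $T_r=\{j_{3r-2},j_{3r-1},j_{3r}\}$. Independently for each $r$, assign the numbers

$$\frac1r,\qquad-\frac1{2r-1},\qquad-\frac1{2r}$$

to the elements of $T_r$ in a uniformly random order. Denote by $\tau_j$ the number assigned to $j$. For $j\in T_r$,

$$|\tau_j|\le\frac1r,\qquad \mathbb E\tau_j=-\frac1{6r(2r-1)}.$$

Put

$$Z_r=\sum_{j\in T_r}\frac{\tau_j}{x_j}e_j^*,\qquad \beta_r=\frac1r\sum_{j\in T_r}\frac1{|x_j|}.$$

Then $\sum\beta_r^2<\infty$ by (3.1), while $\|Z_r\|\le C\beta_r$ and $\|\mathbb EZ_r\|\le C\beta_r/r$. Thus $\sum\mathbb EZ_r$ converges absolutely. The series $\sum(Z_r-\mathbb EZ_r)$ converges in mean square, since $X^*$ has type 2. Consequently a subsequence of the partial sums of $\sum Z_r$ converges almost surely.

Fix an outcome for which it converges, and let $y\in X^*$ be the limit. We have $x_jy_j=\tau_j$ on $\bigcup T_r$ and $y_j=0$ elsewhere. Also

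$$\langle x,y\rangle=\sum_{r\ge1}\Big(\frac1{2r}-\frac1{2r-1}\Big)=-\log2.$$

Each of the numbers $1/n$ and $-1/n$ occurs exactly once among the $\tau_j$. Pair their indices, and pair the indices outside $\bigcup T_r$ arbitrarily. All block sums vanish, so $(x,y)$ is a witness. ∎

COROLLARY 3.2. *Let $X$ be a Hilbert space and $\gamma>1/2$. If some $x\in X$ satisfies $x_m^*\ge m^{-1/2}(\log m)^\gamma$ for all large $m$, then the basis has index* 1.

*Proof.* The series $\sum m^{-1}(\log m)^{-2\gamma}$ converges. ∎

## 4. Construction of a Basis of Prescribed Index in Question 2

We begin with two lemmas on weighted spaces, which are used again in Section 5. Integrals over $[-\pi,\pi]$ are taken with respect to $d\theta/2\pi$. Our hypothesis on the weight is the following.

(W) *The function $w$ is even, it is positive and nondecreasing on $(0,\pi]$, and there are constants $C_0$ and $0<\alpha<1$ such that*

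$$w(\theta)\le C_0(\theta/\theta')^\alpha w(\theta')\qquad(0<\theta'\le\theta\le\pi).$$

Under (W), the product of the means of $w$ and $1/w$ over an arc is uniformly bounded. By [9], the functions $e^{ij\theta}$, in the order $j=0,1,-1,2,-2,\dots$, therefore form a basis of both $L^2(w)$ and $L^2(1/w)$. For power weights this is due to Babenko [3]. Both spaces embed in $L^1$, and the coordinates $x_j$ are the Fourier coefficients.

A *dyadic interval* is a set $[2^ln,2^l(n+1))\cap\mathbb Z$ with $l\ge0$, $n\in\mathbb Z$. The letter $I$ always denotes one with $l\ge1$. Let $\psi_I$ equal $|I|^{-1/2}$ on the left half of $I$, $-|I|^{-1/2}$ on the right half, and $0$ elsewhere. These Haar sequences are orthonormal in $\ell^2(\mathbb Z)$. Put

$$\Psi_I(\theta)=\sum_j\psi_I(j)e^{ij\theta},\qquad x_I=\sum_j\psi_I(j)x_j,\qquad w_l=w(2^{-l}).$$

The first lemma is a discrete form of the known Haar characterization of Sobolev spaces of order less than $1/2$ in absolute value (cf. [16]). We include a proof for the weights at hand.

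LEMMA 4.1. *Assume* (W), *and let $v=w$ or $v=1/w$. A sequence $(x_j)\in c_0(\mathbb Z)$ is the coefficient sequence of some $x\in L^2(v)$ if and only if*

$$\sum_Iv(1/|I|)\,|x_I|^2<\infty.\tag{4.1}$$

*In that case the sum is comparable to $\|x\|^2$, and $x=\sum_Ix_I\Psi_I$ unconditionally in $L^2(v)$.*

*Proof.* Consider a finite sum $\sum c_I\Psi_I$. Let $g_l$ be its part with $|I|=2^l$, and put $\sigma_l^2=\sum_{|I|=2^l}|c_I|^2$. Then

$$g_l(\theta)=2^{-l/2}\,\frac{(1-e^{i2^{l-1}\theta})^2}{1-e^{i\theta}}\;p_l(2^l\theta),$$

where $p_l$ is a trigonometric polynomial of $L^2$ norm $\sigma_l$.

Let $\Theta_n=\{2^{-n-1}\pi<|\theta|\le2^{-n}\pi\}$, $n\ge0$. On $\Theta_n$ the factor preceding $p_l$ has modulus at most $C2^{l/2-|n-l|}$. By periodicity,

$$\int_{\Theta_n}|p_l(2^l\theta)|^2\le C2^{-\min(n,l)}\sigma_l^2.$$

Hence $\int_{\Theta_n}|g_l|^2\le C2^{-|n-l|}\sigma_l^2$. By (W), $v\le C2^{\alpha|n-l|}v(2^{-l})$ on $\Theta_n$. Therefore

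$$\Big(\int_{\Theta_n}\Big|\sum_lg_l\Big|^2v\Big)^{1/2}\le C\sum_l2^{-(1-\alpha)|n-l|/2}\,v(2^{-l})^{1/2}\sigma_l.$$

Squaring, summing over $n$ and using Young's convolution inequality, we obtain

$$\Big\|\sum c_I\Psi_I\Big\|^2_{L^2(v)}\le C\sum v(1/|I|)\,|c_I|^2.\tag{4.2}$$

Since $x_I=\int x\overline{\Psi_I}$, inequality (4.2) for $1/v$ shows by duality that the sum in (4.1) is at most $C\|x\|^2_{L^2(v)}$.

Conversely, if (4.1) holds, then $\sum x_I\Psi_I$ converges unconditionally by (4.2). Its coefficient sequence differs from $(x_j)$ by an element of $c_0(\mathbb Z)$ whose Haar coefficients all vanish. Such an element is constant on every dyadic interval, and so it is zero. ∎

Let $E_Qz$ be the mean of a sequence $z$ over a dyadic interval $Q$, and put

$$(Mz)_j=\sup_{Q\ni j}|E_Qz|.$$

One-point intervals are included, so $|z_j|\le(Mz)_j$. The operator $M$ maps $c_0$ into $c_0$, and Doob's inequality gives $\|Mz\|_2\le2\|z\|_2$.

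LEMMA 4.2. *Assume* (W), *and let $x\in L^2(w)$. Then*

(i) *$\sum_{j\in D}|x_j|^2\le C/w_L$ whenever $|D|\le2^L$, with $C$ independent of $D$ and $L$;*

(ii) *the numbers $\xi_L=2^{L/2}(Mx)^*_{2^L}$ satisfy $\sum_{L\ge1}w_L\xi_L^2<\infty$.*

*Proof.* Put

$$\sigma_l^2=\sum_{|I|=2^l}|x_I|^2,\qquad \rho_L=\sum_{l>L}2^{(L-l)/2}\sigma_l.$$

Lemma 4.1 gives $\sum w_l\sigma_l^2<\infty$. By (W) and Young's inequality, $\sum w_L\rho_L^2<\infty$ as well.

Split the coefficient sequence as $x'+x''$, where $x'=\sum_{|I|\le2^L}x_I\psi_I$. Then $\|x'\|_2^2=\sum_{l\le L}\sigma_l^2$ and $\|x''\|_\infty\le2^{-L/2}\rho_L$. Consequently

$$R_L:=\sum_{m\le2^L}\big((Mx)_m^*\big)^2\le8\sum_{l\le L}\sigma_l^2+2\rho_L^2.$$

Since $(w_l)$ is nonincreasing, $w_LR_L$ is bounded. This proves (i).

For (ii), observe that $\xi_L^2\le2(R_L-R_{L-1})$. Fix $N$, and set $\delta_L=w_L-w_{L+1}$ for $L<N$ and $\delta_N=w_N$. Then $0\le\delta_L\le w_L$ and $\sum_{L=l}^N\delta_L=w_l$. Summation by parts yields

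$$\sum_{L=1}^Nw_L(R_L-R_{L-1})\le\sum_{L=1}^N\delta_LR_L\le8\sum_lw_l\sigma_l^2+2\sum_Lw_L\rho_L^2.$$

The right-hand side is finite and independent of $N$. ∎

THEOREM 4.3. *For every integer $k\ge1$ there is a basis of a Hilbert space such that*

(i) *every partition into blocks of at most $k$ elements is admissible;*

(ii) *some partition into blocks of at most $k+1$ elements is inadmissible.*

For $k\ge2$ the construction starts from the series $1-1+1-\cdots$, with its $\nu$th term divided into $k^\nu$ equal parts. The order of the basis brackets this series as $(1-1)+(1-1)+\cdots$. Blocks of size $k+1$ can bracket it as $1+(-1+1)+\cdots$. The main task is to show that no pair $(x,y)$ achieves a similar shift with smaller blocks.

*Proof.* Take $w(\theta)=|\theta|^{3/5}$. Let $W$ be the closed span of $\{e^{ic\theta}:c\ge1\}$ in $L^2(w)$, regarded as a space of coefficient sequences $(f_c)_{c\ge1}$. The unit vectors form a basis of $W$ and of $W^*$. Since $w$ is bounded, $W^*\subset\ell^2$.

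Let $N_r=[4^r,4^{r+1})\cap\mathbb Z$, $r\ge0$. From $|\sum_{c\in N_r}e^{ic\theta}|\le C\min(4^r,|\theta|^{-1})$ we get $\|1_{N_r}\|_W\le C2^{2r/5}$. Hence

$$f^0=\sum_{r\ge0}2^{-r/2}1_{N_r}\in W.\tag{4.3}$$

Since $f_c^0\ge c^{-1/4}$, Theorem 3.1 shows that the basis of $W$ has index 1. We may therefore assume that $k\ge2$.

*Step 1: the index set.* Let $J$ be the disjoint union of sets called *levels*, where level $\nu\ge0$ has $k^\nu$ elements. Put

$$p_j=(-k)^{-\nu}\qquad\text{for $j$ on level }\nu.$$

Divide each $N_r$ into $3\cdot2^r$ consecutive intervals of length $2^r$. Number all these intervals from left to right as $S_0,S_1,\dots$. Then $|S_{l+1}|\le2|S_l|$ and $|S_l|\le2^l\le k^{2l}$.

Split the union of levels $2l$ and $2l+1$ into $k^{2l}$ groups. Each group consists of one index of level $2l$ and $k$ indices of level $2l+1$. On a group, $\sum p_j=0$ and $\sum|p_j|=2k^{-2l}$. Distribute these groups as evenly as possible among *cells* $\Gamma_c$, $c\in S_l$. The number of groups in a cell is then between one half and twice $k^{2l}/|S_l|$. Enumerate $J$ cell by cell, in increasing order of $c$.

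For $j\in\Gamma_c$, $c\in S_l$, define

$$a_j=\sqrt{|S_l|\,|p_j|},\qquad b_j=a_j\operatorname{sgn}p_j.$$

The restrictions $a^c,b^c$ of these sequences to $\Gamma_c$ are orthogonal in $\ell^2(J)$, and

$$1\le\|a^c\|_2^2=\|b^c\|_2^2\le4,\qquad a_jb_j=|S_l|\,p_j.\tag{4.4}$$

*Step 2: the space and its basis.* Let $Z$ be the orthogonal complement in $\ell^2(J)$ of all the vectors $a^c,b^c$. Let $X$ be the Hilbert sum $W\oplus W^*\oplus Z$. Identify a finitely supported sequence $x$ on $J$ with the element $(f,g,z)\in X$, where

$$f_c=\frac1{\|a^c\|_2^2}\sum_{j\in\Gamma_c}a_jx_j,\qquad g_c=\sum_{j\in\Gamma_c}b_jx_j,$$

and $z$ is the orthogonal projection of $x$ onto $Z$.

The sequences supported on $\Gamma_c$ correspond exactly to the sum of the $c$th coordinate lines of $W$ and $W^*$ and the space $Z\cap\ell^2(\Gamma_c)$. These subspaces form a Schauder decomposition of $X$. By (4.4), the norm on each of them is equivalent to that of $\ell^2(\Gamma_c)$, uniformly in $c$. Hence the unit vectors $(e_j)_{j\in J}$ form a basis of $X$.

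For $x=(f,g,z)\in X$ and $y=(g',h,z')\in X^*=W^*\oplus W\oplus Z$, the coordinates on $\Gamma_c$ are

$$x_j=f_ca_j+\frac{g_cb_j}{\|b^c\|_2^2}+z_j,\qquad y_j=h_cb_j+\frac{g'_ca_j}{\|a^c\|_2^2}+z'_j.$$

Since $W^*\subset\ell^2$, they have the form

$$x_j=f_ca_j+u_j,\qquad y_j=h_cb_j+v_j,\qquad f,h\in W,\quad u,v\in\ell^2(J).\tag{4.5}$$

*Step 3: proof of* (ii). Take $x=(f^0,0,0)$ and $y=(0,f^0,0)$. Then $\langle x,y\rangle=0$, and $x_jy_j=p_j$ by (4.3) and (4.4). Let $j_0$ be the single index of level 0, and replace $x$ by $x-x_{j_0}e_{j_0}$. Now $\langle x,y\rangle=-1$ and $t_{j_0}=0$.

Let $\{j_0\}$ be one block. For each odd $\nu$, partition the union of levels $\nu$ and $\nu+1$ into blocks containing one index of level $\nu$ and $k$ indices of level $\nu+1$. Every block sum is zero, so $(x,y)$ is a witness.

*Step 4: the local form of an arbitrary pair.* Fix any $x\in X$ and $y\in X^*$, written as in (4.5). We find long stretches of levels on which $(t_j)$ is close to a multiple of $(p_j)$.

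For large $r$, choose an integer $d$ with $8r\le2^d<16r$. Divide $N_r$ into $3\cdot2^{r-d}$ dyadic intervals $\Omega$ of length $2^{r+d}$. Write $J(\Omega)=\bigcup_{c\in\Omega}\Gamma_c$, and put

$$\begin{aligned}\Delta(\Omega)={}&\sum_{I\subset\Omega}|I|^{-3/5}\big(|f_I|^2+|h_I|^2\big)+2^{-6r/5}\sum_{c\in\Omega}\big(|f_c|^2+|h_c|^2\big)\\&+\sum_{j\in J(\Omega)}\big(|u_j|^2+|v_j|^2\big).\end{aligned}$$

By Lemmas 4.1 and 4.2(i), $\sum_\Omega\Delta(\Omega)$ is bounded independently of $r$. Choose $\Omega$ with $\Delta(\Omega)\le Cr2^{-r}$. Then

$$\sum_{c\in\Omega}|f_c-E_\Omega f|^2=\sum_{I\subset\Omega}|f_I|^2\le Cr^22^{-2r/5},\qquad |\Omega|\,|E_\Omega f|^2\le Cr2^{r/5}.$$

By (4.4) and (4.5), the restriction of $(x_j)$ to $J(\Omega)$ is therefore a sum of two sequences. The first is $(E_\Omega f)a$, whose squared $\ell^2$ norm there is at most $Cr2^{r/5}$. The second has squared norm at most $Cr^22^{-2r/5}$. The same holds for $(y_j)$, with $(E_\Omega h)b$ as the first sequence. The Cauchy–Schwarz inequality gives

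$$\sum_{j\in J(\Omega)}|t_j-\lambda_rp_j|\le Cr^22^{-r/10},\qquad \lambda_r=2^r\operatorname{Re}(E_\Omega f\cdot E_\Omega h).\tag{4.6}$$

The interval $\Omega$ consists of at least $8r$ of the intervals $S_l$. Choose $l$ such that $S_{l-2r},\dots,S_{l+2r}$ all lie in $\Omega$, and put $n=2l$. Let $J_-$ and $J_+$ be the sets of indices preceding and following $J(\Omega)$. All levels in $J_-$ are below $n-4r$, so

$$|J_-|\le k^{n-4r}.\tag{4.7}$$

An index $j\in J_+$ lies in a cell $\Gamma_c$ with $c\in S_{l'}$, $l'>l+2r$. Since $k\ge2$,

$$a_j^2=b_j^2\le2^{r+l'-l}k^{-2l'}\le2^{-r}k^{-n}.$$

The sequences $f,h$ are bounded, and hence

$$|t_j|\le C2^{-r}k^{-n}+|u_j|^2+|v_j|^2\qquad(j\in J_+).\tag{4.8}$$

Define $q_j=\lambda_rp_j$ on $J(\Omega)$ and $q_j=0$ on $J_+$, and write $q(D)=\sum_{j\in D}q_j$. The $\ell^2$ norms of $u$ and $v$ on $J_+$ tend to zero as $r\to\infty$. By (4.6) and (4.8), there are therefore numbers $\varepsilon_r\to0$ such that

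$$|t(D)-q(D)|\le\varepsilon_r\qquad\text{whenever } D\subset J\setminus J_-,\quad |D|\le k^{n+2}.\tag{4.9}$$

*Step 5: proof of* (i). Suppose now that $|B_i|\le k$ and $t(B_i)\ge0$ for all $i$. We first show that $\lambda_r\to0$.

If $\lambda_r\ne0$, choose $\nu\in\{n,n+1\}$ such that $q_j=-|\lambda_r|k^{-\nu}$ on level $\nu$. Call an index *large* if it lies in $J_-$ or on one of the levels $\nu-1,\nu-3,\dots$. Every other index satisfies $q_j\le|\lambda_r|k^{-\nu-1}$. By (4.7), the number of large indices is at most

$$\frac{k^{\nu+1}}{k^2-1}+k^{n-4r}.$$

A block containing a large index contains at most $k-1$ indices of level $\nu$. For large $r$, the number of indices of level $\nu$ whose blocks contain no large index is thus at least

$$k^\nu-\frac{k^{\nu+1}}{k+1}-(k-1)k^{n-4r}\ge\frac{k^\nu}{2(k+1)}.$$

These indices occupy at least $k^{\nu-1}/(2k+2)$ blocks. Each such block $B$ satisfies

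$$q(B)\le-|\lambda_r|k^{-\nu}+(k-1)|\lambda_r|k^{-\nu-1}=-|\lambda_r|k^{-\nu-1}.$$

The union $D$ of these blocks avoids $J_-$ and has at most $k^{\nu+1}\le k^{n+2}$ elements. By (4.9),

$$0\le t(D)\le-\frac{|\lambda_r|}{2k^2(k+1)}+\varepsilon_r.$$

Hence $\lambda_r\to0$.

Finally, let $U_r$ be the union of the levels below $n$. It is an initial segment of $J$ with at most $k^n$ elements, and $t(U_r)\to\operatorname{Re}\langle x,y\rangle$. Let $A_r$ be the union of the blocks meeting $U_r$. The set $A_r\setminus U_r$ avoids $J_-$ and has at most $k^{n+1}$ elements. On it, $|q_j|\le|\lambda_r|k^{-n}$. Another application of (4.9) gives

$$t(U_r)=t(A_r)-t(A_r\setminus U_r)\ge-k|\lambda_r|-\varepsilon_r.$$

Letting $r\to\infty$, we obtain $\operatorname{Re}\langle x,y\rangle\ge0$. There is no witness, and (i) follows from Theorem 2.1. ∎

Together with Theorem 2.1 and Remarks (3) and (4), this gives the following.

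COROLLARY 4.4. *For the basis of Theorem* 4.3 *and blocks of at most $k$ elements, every multioptimum of a continuous convex functional that satisfies* (2.1) *is an optimum. For a suitable partition into blocks of at most $k+1$ elements this is false, even with $F(z)=\|z-a\|$ and with each $K_i$ a subspace of dimension at most one.*

## 5. Applications

We now determine the index of the trigonometric system in two families of spaces.

### a. *Trigonometric Approximation in $L^p$*

By M. Riesz's theorem, the trigonometric system is a basis of $L^p[-\pi,\pi]$ for $1<p<\infty$ (see [11]).

THEOREM 5.1. *Let $1<p<\infty$, $p\ne2$. The trigonometric system has index* 1 *in $L^p$. More precisely, there are a partition of the frequencies into pairs, subspaces $K_i\subset X_i$ of dimension at most one, and a function $a\in L^p$ such that $0$ is the best approximation to $a$ from every $K_i$, but not from their product $K$.*

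*Proof.* Suppose first that $p<2$, and choose $\beta$ with $1-1/p<\beta<1/2$. By summation by parts, the series $\sum_{m\ge1}m^{-\beta}e^{im\theta}$ converges for $0<|\theta|\le\pi$, with partial sums bounded by $C|\theta|^{\beta-1}$. This bound lies in $L^p$, so the series converges in $L^p$. Its coefficients satisfy (3.1), and the dual of $L^p$ has type 2. Theorem 3.1 supplies a witness with vanishing block sums.

Interchanging its two members gives such a witness for $p>2$. In either case Remarks (3) and (4) of Section 2 complete the proof. ∎

### b. *Weighted Least Squares Approximation*

The positive half of the next theorem uses a stopping-time truncation of the kind familiar from the theory of the $A$-integral (cf. Aleksandrov [2]).

THEOREM 5.2. *Let $w$ satisfy* (W). *In each of the spaces $L^2(w)$ and $L^2(1/w)$, the trigonometric system has infinite index if*

$$\int_0^\pi\sqrt{w(\theta)}\,\frac{d\theta}\theta=\infty,\tag{5.1}$$

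*and index* 1 *otherwise.*

*Proof.* By Remark (2) of Section 2 it suffices to consider $X=L^2(w)$. By monotonicity, (5.1) is equivalent to $\sum\sqrt{w_l}=\infty$.

Suppose that this series converges, and let $I_l=[2^l,2^{l+1})\cap\mathbb Z$. By Lemma 4.1,

$$x=\sum_{l\ge1}w_l^{-1/4}\Psi_{I_l}$$

belongs to $X$. For $m\in I_l$ we have $|x_m|^2=2^{-l}w_l^{-1/2}$. Hence

$$\sum_{m\ge2}\frac1{m^2|x_m|^2}\le\sum_{l\ge1}\sqrt{w_l}<\infty,$$

and Theorem 3.1 applies.

Suppose now that the series diverges. Let $x\in X$ and $y\in X^*$, and assume that $|B_i|\le k$ and $t(B_i)\ge0$ for all $i$. By Lemma 4.1,

$$\langle x,y\rangle=\sum_Ix_Iy_I,\tag{5.2}$$

with absolute convergence. Since $w$ is bounded, $(y_j)\in\ell^2$, and hence $My\in\ell^2$. Put

$$\xi_L=2^{L/2}(Mx)^*_{2^L},\qquad \eta_L=2^{L/2}(My)^*_{2^L}.$$

Then $\sum\eta_L^2<\infty$, while $\sum w_L\xi_L^2<\infty$ by Lemma 4.2. Thus $\sum\sqrt{w_L}\,\xi_L\eta_L<\infty$, and consequently

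$$\liminf_{L\to\infty}\xi_L\eta_L=0.\tag{5.3}$$

Let $U_L$ be the union of the three sets

$$[-2^L,2^L)\cap\mathbb Z,\qquad\{j:(Mx)_j>2^{-L/2}\xi_L\},\qquad\{j:(My)_j>2^{-L/2}\eta_L\}.$$

It has at most $2^{L+2}$ elements. Decompose it into its maximal dyadic subintervals $Q$.

For each such $Q$, let $\widehat Q$ be its dyadic parent and put $Q'=\widehat Q\setminus Q$. The dyadic interval $Q'$ contains a point outside $U_L$. Since $E_Qx=2E_{\widehat Q}x-E_{Q'}x$, and likewise for $y$, we get

$$|E_Qx|\le3\cdot2^{-L/2}\xi_L,\qquad |E_Qy|\le3\cdot2^{-L/2}\eta_L.$$

Haar expansion on each $Q$ gives

$$\sum_{j\in U_L}x_jy_j=\sum_{I\subset U_L}x_Iy_I+\sum_Q|Q|\,E_Qx\,E_Qy.$$

The last sum has modulus at most $36\,\xi_L\eta_L$.

Let $A_L$ be the union of the blocks meeting $U_L$. The set $A_L\setminus U_L$ has at most $k2^{L+2}$ elements, and $|x_jy_j|\le2^{-L}\xi_L\eta_L$ on it. Therefore

$$0\le t(A_L)\le\operatorname{Re}\sum_{I\subset U_L}x_Iy_I+(36+4k)\,\xi_L\eta_L.$$

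Every $I$ is contained in $U_L$ for all large $L$. Hence (5.2) and (5.3) imply $\operatorname{Re}\langle x,y\rangle\ge0$, and the partition is admissible. ∎

COROLLARY 5.3. *Let $s$ be real. In $L^2$ with the weight $(\log(2\pi/|\theta|))^s$, the trigonometric system has infinite index if $|s|\le2$ and index* 1 *if $|s|>2$.*

*Proof.* Apply Theorem 5.2 to $w(\theta)=(\log(2\pi/|\theta|))^{-|s|}$. ∎

COROLLARY 5.4. *There are a basis of a Hilbert space with infinite index and a vector $x$ such that $x_m^*\ge m^{-1/2}(\log m)^{1/2}$ for all $m$. Thus Corollary* 3.2 *does not extend to $\gamma=1/2$.*

*Proof.* Put $\Lambda(\theta)=\log(100/|\theta|)$ and $w=(\Lambda\log\Lambda)^{-2}$. This weight satisfies (W) and (5.1), so the trigonometric system has infinite index in $L^2(w)$.

Moreover, $\sum lw_l<\infty$. By Lemma 4.1, the function $x=\sum_{l\ge1}\sqrt l\,\Psi_{I_l}$, with $I_l$ as above, lies in $L^2(w)$. Its coefficients have modulus $\sqrt l\,2^{-l/2}$ on $I_l$. A sufficiently large multiple of $x$ has the required property. ∎

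## References

1. F. Albiac, J. L. Ansorena, P. M. Berná and P. Wojtaszczyk, Greedy approximation for biorthogonal systems in quasi-Banach spaces, *Dissertationes Math.* **560** (2021), 1–88.
2. A. B. Aleksandrov, $A$-integrability of the boundary values of harmonic functions, *Mat. Zametki* **30** (1981), 59–72.
3. K. I. Babenko, On conjugate functions, *Dokl. Akad. Nauk SSSR* **62** (1948), 157–160.
4. M. Bachir and A. Fabre, Gâteaux-differentiability of convex functions in infinite dimension, arXiv:1802.07633.
5. M. Bachir, A. Fabre and S. Tapia-García, Finitely determined functions, *Adv. Oper. Theory* **6** (2021).
6. S. J. Dilworth, N. J. Kalton, D. Kutzarova and V. N. Temlyakov, The thresholding greedy algorithm, greedy bases, and duality, *Constr. Approx.* **19** (2003), 575–597.
7. L. N. Dovbysh, N. K. Nikolskii and V. N. Sudakov, How good can a nonhereditary family be?, *Zap. Nauchn. Sem. LOMI* **73** (1977), 52–69.
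8. R. B. Holmes, "A Course on Optimization and Best Approximation," Lecture Notes in Mathematics, No. 257, Springer-Verlag, Berlin, 1972.
9. R. Hunt, B. Muckenhoupt and R. Wheeden, Weighted norm inequalities for the conjugate function and Hilbert transform, *Trans. Amer. Math. Soc.* **176** (1973), 227–251.
10. V. M. Kadets and R. V. Vershynin, The selection problem for bases with brackets and for strong M-bases, available at www.math.uci.edu/~rvershyn/papers/selectio.pdf.
11. Y. Katznelson, "An Introduction to Harmonic Analysis," 3rd ed., Cambridge Univ. Press, Cambridge, 2004.
12. M. Ledoux and M. Talagrand, "Probability in Banach Spaces," Springer-Verlag, Berlin, 1991.
13. A. S. Markus, The problem of spectral synthesis for operators with point spectrum, *Izv. Akad. Nauk SSSR Ser. Mat.* **34** (1970), 662–688.
14. D. V. Pai, Multioptimum of a convex functional, *J. Approximation Theory* **19** (1977), 83–99.
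15. S. Sanjari and S. Yüksel, Optimal solutions to infinite-player stochastic teams and mean-field teams, arXiv:1808.02962.
16. H. Triebel, "Bases in Function Spaces, Sampling, Discrepancy, Numerical Integration," European Mathematical Society, Zürich, 2010.
17. R. Vershynin, On constructions of strong and uniformly minimal M-bases in Banach spaces, *Arch. Math.* **74** (2000), 50–60.
18. P. Wojtaszczyk, Greedy algorithm for general biorthogonal systems, *J. Approximation Theory* **107** (2000), 293–314.
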